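# The Size of the Active Set in Kernel Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features kernel ridge regression with $L_1$-constrained feature weights can select from $n$ examples. For the LASSO the answer is $n-1$, while for kernels a count of pairwise distances allows $n(n-1)/2$. We prove that for the ARD-Gaussian kernel and $n\ge 11$, the largest number of active features at a strict local optimum is exactly $\lfloor n^2/4\rfloor+n-1$. The upper bound holds for every completely monotone radial kernel. It is attained on an open set of standardized datasets, by a unique global optimum that lies on the regularization path. With $q$ response variables, $\lfloor n^2/4\rfloor$ is replaced by a Turán number, and we determine the maximum up to an additive constant depending only on $q$.

## 1 Introduction

The LASSO saturates. With $n$ examples and an intercept, a unique solution has at most $n-1$ nonzero coefficients, however many features are offered (Osborne et al., 2000; Efron et al., 2004). This limit was one motivation for the elastic net (Zou & Hastie, 2005). Multiple kernel learning has a similar limit: an optimal convex combination needs at most $n+2$ base kernels (Micchelli & Pontil, 2005).

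Feature weights can also be placed inside the kernel, as in the ARD-Gaussian kernel $\exp(-\sum_k\beta_k(x_k-z_k)^2)$. Li and Sminchisescu (2010) constrained $\|\beta\|_1$ and followed the stationary points of the resulting non-convex problem from $\beta=0$, with features entering and leaving along the way. Jordan et al. (2021) and Ruan et al. (2021, 2025) studied which features such objectives retain under statistical assumptions.

Less is known about how many are retained. The kernel matrix depends on $\beta$ only through $n(n-1)/2$ weighted distances, as Tang et al. (2026) point out for Gaussian processes. Carathéodory's argument then limits the active set to about $n^2/2$. We know of no better upper bound, and of no superlinear lower bound. The closest analogue concerns hidden neurons in regularized networks. There, Jacot et al. (2022) showed that $n(n+1)$ suffice and $n^2/4$ may be needed, and Shenouda et al. (2023) gave a bound of $n^2$.

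Where does the kernel path saturate? We show that first-order conditions cannot answer this question, because stationary points can carry $n(n-1)/2-1$ features with linearly independent distance matrices. The answer comes from curvature. Apart from a term of low rank, a pair of examples contributes positive curvature only if its two residuals have a negative inner product. For a scalar response such pairs form a bipartite graph. For $q$ responses they form a graph with no clique of size $q+2$.

Let $N_q(n)$ be the largest number of active features at a strict local optimum, for the ARD-Gaussian kernel with standardized features. Strictness excludes, for example, spreading a weight over copies of one feature. Let $\tau_{q+1}(n)\approx\frac{q}{q+1}\frac{n^2}{2}$ be the number of edges of the balanced complete $(q+1)$-partite graph on $n$ vertices. We prove

$$N_1(n)=\lfloor n^2/4\rfloor+n-1\quad(n\ge11),\qquad N_q(n)=\tau_{q+1}(n)+qn-O(q^3)\quad(n\ge(q+1)(q+2)).$$

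The principle that negative curvature forces constraints to be active is classical (Hager et al., 1991), and Friedland (2026) uses a version of it for sparsification. Our contributions are the graph that governs the curvature in this problem and the matching constructions.

Sec. 2 proves the upper bound and Sec. 3 constructs the extremal datasets. Sec. 4 gives an elementary example with $n^2/4$ features, and Sec. 5 lists what remains open.

## 2 The Upper Bound

Let $\mathbf 1$ be the vector of ones and $H=I-\frac1n\mathbf 1\mathbf 1^T$. A feature is a vector in $\mathbb R^n$, called *standardized* if it is centered and has unit norm. The response $Y\in\mathbb R^{n\times q}$ has centered columns. Matrices carry the Frobenius inner product, and $\circ$ is the entrywise product. A *pair array* is a symmetric $n\times n$ matrix with zero diagonal. For $x,z\in\mathbb R^n$, define the pair arrays

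$$[x,z]_{ij}=(x_i-x_j)(z_i-z_j),\qquad [x]=[x,x].$$

### 2.1 Feature Weighting and Its Value Function

Given features $x_1,\dots,x_d$, put $\delta=\sum_k\beta_k[x_k]$ and $K=\varphi(\delta)$, entrywise. The profile $\varphi$ is nonconstant, completely monotone and continuous at $0$. This covers the Gaussian profile $e^{-t}$ and the Matérn and rational quadratic kernels. Such a $\varphi$ is convex, is smooth on $(0,\infty)$, and gives a positive definite matrix on distinct points (Schoenberg, 1938).

For $C,D>0$, the problem of Li and Sminchisescu (2010), written for $q$ responses, is

$$\min_{\alpha,\alpha_0,\beta}\ \|Y-K\alpha-\mathbf 1\alpha_0^T\|^2\quad\text{s.t.}\quad\langle\alpha,K\alpha\rangle\le C,\quad\beta\ge0,\quad\|\beta\|_1\le D.\tag{1}$$

Let $V(\beta)$ be the minimum over $\alpha$ and $\alpha_0$. Minimizers and stationary (KKT) points will always be those of $V$. Feature $k$ is *active* if $\beta_k>0$. A *face* is the set of all $\beta\ge0$ with a given active set.

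Put $\tilde K=HKH$. Then $V$ is the squared distance from $Y$ to the convex set $\{\tilde K^{1/2}Z:\|Z\|^2\le C\}$. Hence $V$ and the residual $r$ are continuous in $(K,Y,C)$. We call $\beta$ *binding* if $\tilde Kr\ne0$, which is an open condition.

At a non-binding point, $r$ is the projection of $Y$ onto the matrices whose rows sum to zero over each group of examples that agree on all active features. So $V$ takes only finitely many values at non-binding points.

At a binding point, the optimality conditions for the projection read

$$r=\lambda\alpha,\qquad(\tilde K+\lambda I)\alpha=Y,\qquad\langle\alpha,K\alpha\rangle=C,\tag{2}$$

with $\lambda=\|\tilde K^{1/2}r\|/\sqrt C>0$. Conversely, a solution of (2) with $\lambda>0$ gives the residual at a binding point. For any centered $\alpha$, any $\lambda>0$ and any $\beta$, the inequality $\|r\|^2\ge2\lambda\langle\alpha,r\rangle-\lambda^2\|\alpha\|^2$ and Cauchy–Schwarz give

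$$V(\beta)\ge2\lambda\langle\alpha,Y\rangle-\lambda^2\|\alpha\|^2-2\lambda\sqrt{C\langle\alpha,K(\beta)\alpha\rangle},\tag{3}$$

with equality when (2) holds.

Let $R$ be the inverse of $\tilde K+\lambda I$ on centered vectors, extended by $R\mathbf 1=0$. Near a binding point, $V$ is the maximum over $\lambda$ of $\lambda\langle Y,RY\rangle-\lambda C$. The second derivative in $\lambda$ is $-2\langle R\alpha,\tilde K\alpha\rangle<0$, so $V$ is smooth on the binding part of each face.

Move within a face in direction $h$. Put $\Delta=\sum_kh_k[x_k]$ and $g=(\varphi'(\delta)\circ\Delta)\alpha$, and let $\alpha_i$ denote row $i$ of $\alpha$. Differentiation gives

$$\dot V=-\lambda\langle\alpha,g\rangle,\qquad\ddot V=\lambda Q(\Delta)+\langle\zeta,g\rangle^2,\tag{4}$$

$$Q(\Delta)=2\langle g,Rg\rangle-\sum_{i,j}\langle\alpha_i,\alpha_j\rangle\varphi''(\delta_{ij})\Delta_{ij}^2.\tag{5}$$

Here $\zeta$ is a multiple of the centered matrix $2\lambda R\alpha-\alpha$, and accounts for the change in $\lambda$. Entries with $\delta_{ij}=0$ are constant on the face and contribute nothing.

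### 2.2 Proof of the bound

Write $U_q(n)=\tau_{q+1}(n)+q(n-1)$, so that $U_1(n)=\lfloor n^2/4\rfloor+n-1$. We first count the directions of positive curvature.

**Lemma 1** *Let $\beta$ be binding. A subspace of directions in its face on which $\dot V=0$ and $\ddot V$ is positive definite has dimension at most $U_q(n)-1$.*

**Proof:** Call a pair $\{i,j\}$ *obtuse* if $\langle\alpha_i,\alpha_j\rangle<0$. At most $q+1$ vectors in $\mathbb R^q$ can have pairwise negative inner products (Rankin, 1955). A graph on $n$ vertices with no clique of size $q+2$ has at most $\tau_{q+1}(n)$ edges (Turán, 1941). So at most $\tau_{q+1}(n)$ pairs are obtuse.

On the given subspace, $Hg$ lies in the space of centered matrices orthogonal to $\alpha$, which has dimension $q(n-1)-1$. If the subspace had dimension at least $U_q(n)$, it would contain a nonzero $h$ with $Hg=0$ and with $\Delta_{ij}=0$ on every obtuse pair. Since $\varphi''\ge0$, equations (4) and (5) would give $\ddot V\le0$. $\square$

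This settles minimizers with a nondegenerate Hessian and a positive budget multiplier. The general case follows by perturbing the budget and applying Sard's theorem: the critical values of a smooth map have measure zero.

**Theorem 1** *For any features, $Y$, $C$ and $D$, every strict local minimizer of (1) has at most $U_q(n)$ active features. So does at least one global minimizer.*

**Proof:** Let $\beta^*$ be either a strict local minimizer or a global minimizer of least $L_1$ norm. We may assume $\beta^*\neq0$ and $D=\|\beta^*\|_1$. In the first case, let $\Omega$ be the intersection of the orthant with a small closed ball around $\beta^*$. In the second case, let $\Omega$ be the orthant.

For $\omega\in\mathbb R^d$ near $\mathbf 1$, let $M(\omega)$ be the minimum of $V$ on $\{\beta\in\Omega:\omega^T\beta\le D\}$, and let $Z(\omega)$ be the set of minimizers. The feasible set is compact, convex and continuous in $\omega$. Hence $M$ is continuous and $Z$ is upper semicontinuous. In the first case, $Z(\omega)$ therefore avoids the boundary of the ball.

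It suffices to find $\omega$ arbitrarily close to $\mathbf 1$ for which the points of $Z(\omega)$ obey the bound. A limit of such points lies in $Z(\mathbf 1)$ and also obeys it.

*Making the budget matter.* Call a number exceptional if it is a value of $V$ at a non-binding point, or a critical value of $V$ on the binding part of a face. These numbers have measure zero. If all $\omega_k>1$, every feasible point has $\|\beta\|_1<D$, so $M(\omega)>M(\mathbf 1)$. Thus $M$ takes an interval of values on every ball around $\mathbf 1$, and we can choose $\omega$ with $M(\omega)$ not exceptional.

Each $\beta\in Z(\omega)$ is then binding. If $S$ is its active set, $\nabla_SV$ is a nonzero multiple of $\omega_S$. Hence the radial derivative

$$\rho(\beta)=\beta_S^T\nabla_SV=-\lambda\sum_{i,j}\langle\alpha_i,\alpha_j\rangle\delta_{ij}\varphi'(\delta_{ij})$$

is nonzero. Since $0\le-t\varphi'(t)\le\varphi(0)-\varphi(t)$, the function $\rho$ is continuous on the whole binding set, across faces. So for all $\omega'$ near $\omega$, the points of $Z(\omega')$ are binding and have $\rho\ne0$.

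*Making the Hessian nondegenerate.* On the part of face $S$ where $\beta$ is binding and $\rho\ne0$, define $\Gamma_S=D\,\nabla_SV/\rho$. Choose $\omega'$ near $\omega$ so that $\omega'_S$ is a regular value of $\Gamma_S$ for every $S$.

Let $\beta\in Z(\omega')$ have active set $S$, and let $J$ be the Hessian of $V$ on that face. Then $\Gamma_S(\beta)=\omega'_S$, and $J$ is positive semidefinite on $(\nabla_SV)^\perp$. Suppose $h^TJh=0$ for a nonzero $h$ in this hyperplane. Then $Jh=\theta\nabla_SV$ for some $\theta$. The derivative of $\rho$ along $h$ is $h^T\nabla_SV+\beta_S^TJh=\theta\rho$. So the derivative of $\Gamma_S$ along $h$ vanishes, contrary to regularity.

Thus $J$ is positive definite on the hyperplane, and Lemma 1 gives $|S|-1\le U_q(n)-1$. $\square$

## 3 Attaining the Bound

From now on $\varphi(t)=e^{-t}$. Near a binding point, the maximum over $\lambda$ extends $V$ to a smooth function of the pair array $\delta$, and (4)–(5) hold for every pair array $\Delta$. We write $V'$ and $V''$ for its derivatives.

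A large subspace on which $Q$ is positive definite is not enough. The directions must come from standardized features, and these features must all have the same partial derivative. We obtain them by splitting one feature into many nearby ones.

### 3.1 Splitting a Feature

A *seed* consists of a standardized feature $x_0$, numbers $D,\lambda>0$ and a centered $\alpha$. It determines $\delta_0=D[x_0]$ and $K=\varphi(\delta_0)$. We define $Y$ and $C$ by (2). Let $L$ be the symmetric matrix given by

$$(Lz)_i=\sum_j\langle\alpha_i,\alpha_j\rangle K_{ij}(z_i-z_j),$$

so that $V'(\delta_0)[x]=2\lambda x^TLx$. Put $T=\{[x_0,z]:z\in\mathbb R^n\}$, and write $\operatorname{sum}\Delta$ for the sum of the entries of $\Delta$.

**Lemma 2** *Take a seed and a finite set $\mathcal V\subset\mathbb R^n$. Put $E=T+\operatorname{span}\{[v]:v\in\mathcal V\}$ and $p=\dim E-1$. Assume:*

*(a) $Lx_0=\mu x_0$ with $\mu<0$, and $\langle\alpha,\varphi(t\delta_0)\alpha\rangle<C$ for $0\le t<1$;*

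*(b) $v^TLv>0$ for all $v\in\mathcal V$, and $\mathcal V\cup\{\mathbf 1,x_0\}$ spans $\mathbb R^n$;*

*(c) $Q$ is positive definite on $\{\Delta\in E:\operatorname{sum}\Delta=0\}$.*

*Then there are $p$ standardized features, arbitrarily close to $x_0$, with the following properties. The Hessian of $V$ on the simplex $\{\beta\ge0:\|\beta\|_1=D\}$ is positive definite everywhere. Problem (1) has a unique global minimizer, and all $p$ features are active there. Both properties survive small changes of the features, $Y$, $C$ and $D$.*

**Proof:** *Directions.* The map $G\mapsto(G_{ii}+G_{jj}-2G_{ij})$ is an isomorphism from symmetric matrices with zero row sums onto pair arrays. It sends $xx^T$ to $[x]$ for centered $x$, and the image of $G$ has sum $2n\operatorname{tr}G$. Under this map, $T$ is the kernel of compression to $X=\{\mathbf 1,x_0\}^\perp$, and $\dim T=n-1$.

Project each $v\in\mathcal V$ to $u\in X$. This changes $[v]$ by an element of $T$. Since $L-\mu H$ annihilates $\mathbf 1$ and $x_0$, we have $u^T(L-\mu H)u\ge v^TLv>0$. Rescale so that $2\lambda u^T(L-\mu H)u=1$.

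Among these vectors choose $u_1,\dots,u_s$ whose arrays form a basis of $E/T$. The matrices $u_ku_k^T$ are linearly independent, and their span contains every $uu^T$. Hence the $u_k$ span $X$, by (b). Order them so that the first $n-2$ form a basis of $X$, and put $u_{s+k}=-u_k$ for $k\le n-2$. We now have $s+n-2=p$ vectors. As they include a basis with both signs, there are weights $\pi_k>0$ with $\sum\pi_k=1$ and $\sum\pi_ku_k=0$.

For small $\varepsilon>0$ and $t\in\mathbb R^p$ near $\mathbf 1$, define the standardized features

$$x_k=\sqrt{1-\varepsilon^2t_k^2\|u_k\|^2}\;x_0+\varepsilon t_ku_k.$$

Their arrays lie in $E$ and all have the same sum. They are also linearly independent. Indeed, suppose $\sum h_kx_kx_k^T=0$. Its compression to $X$ gives $h_k=0$ for $n-2<k\le s$, and $h_kt_k^2+h_{s+k}t_{s+k}^2=0$ for $k\le n-2$. Its block between $x_0$ and $X$ then makes $h_{s+k}$ a positive multiple of $h_k$. So $h=0$.

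*Equal derivatives.* Put $\delta=D\sum\pi_k[x_k]$ and

$$F_k(\varepsilon,t)=\varepsilon^{-2}V'(\delta)([x_k]-[x_0])=t_k^2+\varepsilon^{-2}\big(V'(\delta)-V'(\delta_0)\big)([x_k]-[x_0]).$$

The second equality uses $Lx_0=\mu x_0$. Both factors in the last term vanish at $\varepsilon=0$, so $F$ extends smoothly there, with

$$F_k(0,t)=t_k^2+4Dt_k\sum_lG_{kl}\pi_lt_l,\qquad G_{kl}=V''(\delta_0)\big([x_0,u_k],[x_0,u_l]\big).$$

Since $\sum\pi_lu_l=0$, we have $F(0,\mathbf 1)=\mathbf 1$. The Jacobian in $t$ at this point is $2I+4DG\operatorname{diag}(\pi)$. It is invertible because $G\succeq0$, by (c) and (4).

The implicit function theorem gives $t(\varepsilon)$ with $F=\mathbf 1$. All partial derivatives of $V$ at $\beta^*=D\pi$ are then equal. They are close to $2\lambda\mu<0$, so $\beta^*$ is stationary.

*Optimality.* For small $\varepsilon$, the whole simplex is mapped close to $\delta_0$. Its directions are mapped injectively into $\{\Delta\in E:\operatorname{sum}\Delta=0\}$. By (c) and (4), the Hessian on the simplex is positive definite everywhere. So $\beta^*$ is the only minimizer on the simplex.

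By (a) and (3), $V(t\delta_0)>V(\delta_0)$ for $0\le t<1$. For small $\varepsilon$, every global minimizer therefore has norm close to $D$. All partial derivatives are negative at such points, so the norm equals $D$.

These arguments also apply to nearby data, because a nondegenerate interior minimizer on the simplex persists under perturbation. $\square$

### 3.2 Clustered Seeds

Partition the examples into clusters of size at least 3. Let $\sigma\in\mathbb Z^n$ be constant on clusters, with different values on different clusters. Take $x_0=H\sigma/\|H\sigma\|$ and choose $D$ so that

$$K_{ij}=\kappa^{(\sigma_i-\sigma_j)^2},\qquad0<\kappa<1.$$

We fix $\lambda$ and let $\kappa\to0$, with $\alpha\to\alpha^0$. The limit $K^0$ has a block of ones on each cluster and zeros elsewhere. Let $Q_0$ be the form (5) in this limit. It depends only on the within-cluster part $\Delta^{\rm in}$ of $\Delta$. Let $\mathcal O$ be the set of between-cluster pairs that are obtuse for $\alpha^0$, and $\mathcal A$ the set of remaining between-cluster pairs.

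**Lemma 3** *Suppose $Q_0$ is positive definite on a space $W$ of within-cluster arrays. There are $c_1,c_2>0$ such that, for all small $\kappa$ and all $\Delta$ with $\Delta^{\rm in}\in W$,*

$$Q(\Delta)\ge c_1\|\Delta^{\rm in}\|^2+c_1\sum_{\mathcal O}K_{ij}\Delta_{ij}^2-c_2\sum_{\mathcal A}K_{ij}\Delta_{ij}^2.$$

**Proof:** Split $g=g^{\rm in}+g^{\rm out}$ according to the two parts of $\Delta$. Then $\|g^{\rm out}\|^2=O(\kappa)\sum_{\mathcal O\cup\mathcal A}K_{ij}\Delta_{ij}^2$. Since $0\preceq R\preceq I/\lambda$,

$$\langle g,Rg\rangle\ge(1-\sqrt\kappa)\langle g^{\rm in},Rg^{\rm in}\rangle-\frac{\|g^{\rm out}\|^2}{\lambda\sqrt\kappa}.$$

Insert this into (5). The terms in $\Delta^{\rm in}$ converge to $Q_0$. A between-cluster term $K_{ij}\Delta_{ij}^2$ receives the coefficient $-\langle\alpha_i,\alpha_j\rangle-O(\sqrt\kappa)$. $\square$

A within-cluster array is a *star* if it has the form $\Delta_{ij}=a_i+a_j$ for distinct $i,j$ in the same cluster. The vector $a\in\mathbb R^n$ is unique, because clusters have at least three members.

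### 3.3 One Response

Li and Sminchisescu (2010) describe the regularization path as a curve of stationary points for varying budgets. It starts at $0$, and it is either unbounded or ends at a nonzero point where the budget multiplier vanishes. We call any such continuous curve a regularization path.

**Theorem 2** *Let $q=1$ and $n\ge11$. There is a nonempty open set of standardized datasets and parameters $(C,D)$ on which:*

*(i) problem (1) has a unique global minimizer $\beta^*$, with exactly $\lfloor n^2/4\rfloor+n-1$ active features;*

*(ii) $\beta^*$ is the only nonzero stationary point of (1);*

*(iii) a connected set of stationary points for varying budgets joins $0$ to $\beta^*$, and every regularization path passes through $\beta^*$.*

**Proof:** *The seed.* Split the examples into sets $P$ and $N$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Split $P$ into $P_1,P_2$ of sizes $n_1,n_2\ge3$. Let $\sigma$ equal $1,-1,0$ on the clusters $P_1,P_2,N$, and let $\bar\sigma$ be its mean. Take $\lambda=1/2$. Let $\alpha$ be constant on clusters, with cluster totals $A$, $1-A$ and $-1$.

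Both $L\sigma$ and $H\sigma$ are centered and constant on clusters. Summing over $P_1$ and over $P_2$ shows that $L\sigma=\mu H\sigma$ is equivalent to

$$\frac{A\,(1-2(1-A)\kappa^3)}{n_1(1-\bar\sigma)}=\frac{(1-A)(1-2A\kappa^3)}{n_2(1+\bar\sigma)}=-\frac\mu\kappa.$$

At $\kappa=0$ the first equation has a simple root in $(0,1)$. We take its continuation $A(\kappa)$, which gives $\mu<0$.

Let $z\ne0$ be centered and constant on clusters, with totals $z_1,z_2$ on $P_1,P_2$. For $0<\kappa<1$,

$$-\frac{d}{d\kappa}z^TKz=2(1-\kappa^3)(z_1+z_2)^2+2\kappa^3(z_1-z_2)^2>0.\tag{6}$$

Applying this with $z=\alpha$ held fixed completes the check of (a).

*Curvature within clusters.* Put $B=K^0+\lambda I$. In the limit,

$$\langle g,Rg\rangle=g^TB^{-1}g-\frac{(\mathbf 1^TB^{-1}g)^2}{\mathbf 1^TB^{-1}\mathbf 1}.$$

Consider a star. On a cluster of size $m$ where $\alpha^0_i=\gamma$, write $a=\bar a\mathbf 1+a'$ with $a'$ centered. On this cluster, $-g=\gamma\big((m-2)a'+2(m-1)\bar a\mathbf 1\big)$. Hence $-\mathbf 1^TB^{-1}g=\psi^Ta$, where

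$$\psi_i=\frac{2(m-1)}{m+\lambda}\alpha_i^0$$

and $m$ is the size of the cluster of $i$.

On each cluster, $\sum_{i\ne j}(a_i+a_j)^2=2(m-2)\|a'\|^2+4m(m-1)\bar a^2$. So if $\psi^Ta=0$, the cluster contributes

$$\gamma^2(m-2-\lambda)\left(\frac{2(m-2)}\lambda\|a'\|^2+\frac{4m(m-1)}{m+\lambda}\bar a^2\right)$$

to $Q_0$. Thus $Q_0$ is positive definite on the space $W$ of stars with $\psi^Ta=0$.

*The directions.* Let $\mathcal S$ be the space of pair arrays with $\Delta^{\rm in}\in W$. For $\Delta\in\mathcal S$, let $a$ be its star vector and $b$ its $P\times N$ block. Let $e_i$ be the coordinate vectors, put $\nu_i=|\psi_i|^{-1/2}$, and define

$$v_{ij}=\sigma_i\nu_ie_i-\nu_je_j,\qquad i\in P,\ j\in N.$$

Let $E_0$ be the space of arrays $[\sigma,z]+\sum h_{ij}[v_{ij}]$. Such an array lies in $\mathcal S$, with

$$a_i=\nu_i^2\sum_jh_{ij},\qquad a_j=\nu_j^2\sum_ih_{ij},\qquad b_{ij}=a_i+a_j+\sigma_i(2\nu_i\nu_jh_{ij}+z_i-z_j).$$

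Suppose $(a,b)=0$. Then $h$ has zero row and column sums, and $2\nu_i\nu_jh_{ij}=z_j-z_i$. Multiplying by $h_{ij}$ and summing gives $h=0$, and then $z$ is constant. So $\dim E_0=|P||N|+n-1$, and $\Delta\mapsto(a,b)$ maps $E_0$ isomorphically onto $\psi^\perp\times\mathbb R^{P\times N}$.

We need one more direction, and this is why $P$ was split. For $\Delta\in\mathcal S$, let $\Delta'\in E_0$ have the same $(a,b)$, and put $\ell(\Delta)=\operatorname{sum}(\Delta-\Delta')$. This linear functional vanishes on $E_0$. The indicator $\mathbf 1_P$ satisfies $[\mathbf 1_P]'=[\sigma]$, so $\ell([\mathbf 1_P])=-8n_1n_2$.

Fix one $v_{ij}$ and put $v_*=\mathbf 1_P+\theta v_{ij}$. Then $[v_*]\in\mathcal S$, and $\ell([v_*])\ne0$ for a small fixed $\theta\ne0$. Let $\mathcal V$ consist of $v_*$ and all the $v_{ij}$. The space $E=E_0+\mathbb R[v_*]$ does not depend on $\kappa$ and has dimension $\lfloor n^2/4\rfloor+n$.

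If $\Delta\in E$ has $(a,b)=0$ and $\operatorname{sum}\Delta=0$, then $\ell(\Delta)=0$. Hence $\Delta\in E_0$, and so $\Delta=0$. Thus $(a,b)$ is injective on $\{\Delta\in E:\operatorname{sum}\Delta=0\}$. On this space Lemma 3 gives $Q(\Delta)\ge(c_3\kappa-c_2\kappa^4)\|\Delta\|^2$ with $c_3>0$. This proves (c) for small $\kappa$.

Each $v\in\mathcal V$ is nonconstant on some cluster, so $v^TLv$ has a positive limit. The $v_{ij}$ span the hyperplane $\sum_P\sigma_iz_i/\nu_i+\sum_Nz_j/\nu_j=0$, which does not contain $\sigma$. This proves (b). We now fix a small $\kappa$, and Lemma 2 gives (i).

*The path.* Write $\beta=t\pi$, where $\pi$ is any probability vector and $0<t\le D$. Let $r$ be the residual at $\beta$, and put

$$\bar\delta=\sum_k\pi_k[x_k],\qquad\Phi=-\sum_{i,j}r_ir_j\bar\delta_{ij}e^{-t\bar\delta_{ij}}.$$

At a non-binding point $\Phi=0$, because $r$ sums to zero over each group of coincident examples. At a binding point $dV/dt=-\Phi/\lambda$. We claim that $\Phi>0$ for all $t$ and $\pi$, provided the data are close enough to the unsplit data, in which every feature equals $x_0$.

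For small $t$, uniformly over such data,

$$\Phi=2\sum_k\pi_k(r^Tx_k)^2+t\,r^T(\bar\delta\circ\bar\delta)r+O(t^2).$$

Here $r$ is close to the response $Y$ of the seed, which is nonzero, centered and constant on clusters. If $Y^T\sigma\ne0$, the first term is bounded away from zero. Otherwise $Y$ has the same total $y\ne0$ on $P_1$ and $P_2$, and $Y^T([\sigma]\circ[\sigma])Y=24y^2$. The first term is then nonnegative, and the coefficient of $t$ has a positive lower bound. In both cases $\Phi>0$ for $0<t\le t_0$, with $t_0$ uniform near the unsplit data.

For $t_0\le t\le D$, the residual of the unsplit data is constant on clusters. It is nonzero because $V\ge V(\delta_0)>0$. So $\Phi>0$ by (6), and compactness extends this to nearby data. The claim follows.

Thus every $\beta$ with $0<\|\beta\|_1\le D$ is binding and has a negative radial derivative. A stationary point in this region has a positive budget multiplier and exhausts its budget. Strict convexity on the simplex now gives (ii). A regularization path cannot end in this region, and it can cross $\|\beta\|_1=D$ only at $\beta^*$.

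Finally, consider the map sending $(t,\pi)$ to the projection of $\pi-\nabla V(t\pi)$ onto the probability simplex. It is continuous, and its fixed points $\pi$ give the stationary points $t\pi$. By Browder's (1960) theorem, for each $t_1\in(0,D)$ a connected set of fixed points meets both $t=t_1$ and $t=D$. The corresponding set of stationary points contains $\beta^*$, by (ii). The union of these sets, together with $0$, is connected. $\square$

The same seed shows that first-order conditions allow about twice as many features.

**Corollary 1** *For $q=1$ and $n\ge11$, some standardized dataset has a stationary point with $n(n-1)/2-1$ active features whose arrays $[x_k]$ are linearly independent.*

**Proof:** Use the seed of Theorem 2, and let $\mathcal V$ contain all $e_i$ and all $e_i+e_j$. Then (b) holds for small $\kappa$, and $E$ is the space of all pair arrays. The first two steps in the proof of Lemma 2 use (c) only on $T$, where it holds. $\square$

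### 3.4 Several Responses

**Theorem 3** *Let $q\ge2$ and $n\ge(q+1)(q+2)$. On a nonempty open set of standardized datasets and parameters, (1) has a unique global minimizer with at least $\tau_{q+1}(n)+qn-q(q+1)^2-3$ active features.*

**Proof:** *The seed.* Form clusters $c=0,\dots,q$ with sizes $m_c$ as equal as possible, and let $\sigma=c$ on cluster $c$. If the mean $\bar\sigma$ is an integer, move one example from cluster 0 to cluster 1. Now $s_c=c-\bar\sigma\ne0$ and $m_c\ge q+1$ for all $c$. At least $\tau_{q+1}(n)-2$ pairs lie between clusters.

Define symmetric weights by $\gamma_{cc'}=1$ for $|c-c'|\ge2$ and by the equations

$$\sum_{c'\ne c}\gamma_{cc'}\kappa^{(c-c')^2-1}(c-c')=m_cs_c,\qquad c=0,\dots,q.$$

The sum of all these equations is trivial. The sum over $c\le k$ determines $\gamma_{k,k+1}=-\sum_{c\le k}m_cs_c+O(\kappa^3)$, which has a positive limit.

The graph Laplacian with weights $\gamma$ is positive semidefinite of rank $q$. Its square root provides vectors $A_c\in\mathbb R^q$, continuous in $\kappa\ge0$, with $\sum A_c=0$ and $\langle A_c,A_{c'}\rangle=-\gamma_{cc'}$ for $c\ne c'$. Put

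$$f_c=\sum_{c'\ne c}\kappa^{(c-c')^2-1}(c-c')A_{c'},\qquad\text{so that}\quad\langle A_c,f_c\rangle=-m_cs_c\ne0.$$

For $i$ in cluster $c$, set $\alpha_i=A_c/m_c+\xi_i$ with $\xi_i\perp f_c$. At $\kappa=0$, choose the $\xi_i$ of each cluster to sum to zero and span $f_c^\perp$. Take them so small that $\langle\alpha^0_i,\alpha^0_j\rangle$ is positive within clusters and negative between them. For $\kappa>0$, project these $\xi_i$ onto the new $f_c^\perp$.

Then $(L\sigma)_i=\kappa\langle\alpha_i,f_c\rangle=-\kappa s_c$. Since all between-cluster pairs are obtuse, $\langle\alpha,\varphi(t\delta_0)\alpha\rangle$ increases strictly in $t$. This proves (a).

*Curvature within clusters.* Fix a cluster $c$ of size $m$. Its vectors $\alpha_i^0$ span $\mathbb R^q$. Consider the map $\Delta\mapsto\Delta\alpha^0$ on pair arrays of this cluster. A matrix with rows $z_i$ is orthogonal to its image exactly when

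$$\langle z_i,\alpha_j^0\rangle+\langle z_j,\alpha_i^0\rangle=0\quad\text{for all }i\ne j.$$

Such a matrix is determined by its rows at $q$ indices where the $\alpha_j^0$ form a basis. So the map has rank at least $mq-q^2$. Let $\Lambda_c$ be this map followed by centering within the cluster. Its rank is at least $mq-q(q+1)$.

The map $\Lambda_c$ is injective on stars. Indeed, for a star, row $i$ of $\Delta\alpha^0$ is $a_i(A_c-2\alpha_i^0)$ plus a vector independent of $i$. Suppose these rows are equal. Since $\langle A_c-2\alpha_i^0,f_c\rangle=-(m-2)s_c\ne0$, all $a_i$ are equal. The $\alpha_i^0$ are not all equal, so $a=0$.

Extend the stars, by adding arrays supported on single pairs, to a space $W_c$ that $\Lambda_c$ maps isomorphically onto its range. Put $W=\bigoplus_cW_c$. In the limit, $R$ acts as $1/\lambda$ on vectors that sum to zero on every cluster. Therefore

$$Q_0(\Delta)\ge\frac2\lambda\sum_c\|\Lambda_c\Delta\|^2-\max_i\|\alpha_i^0\|^2\,\|\Delta^{\rm in}\|^2.$$

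Fix $\lambda$ so small that this is positive definite on $W$.

*The directions.* Let $\mathcal V$ contain every $e_i$, and also $e_i+e_j$ for every between-cluster pair and every pair added to some $W_c$. The array $[e_i+e_j]-[e_i]-[e_j]$ is nonzero and supported on the pair $\{i,j\}$. Hence $E=\{\Delta:\Delta^{\rm in}\in W\}$, and

$$\dim E\ge\tau_{q+1}(n)-2+qn-q(q+1)^2.$$

Each $v\in\mathcal V$ is nonconstant on some cluster, so (b) holds for small $\kappa$. Lemma 3, with $\mathcal A$ empty, gives (c). Lemma 2 completes the proof. $\square$

## 4 An Explicit Example

The features of Sec. 3 are nearly collinear, but the leading term $n^2/4$ does not require this. Let $n$ be even, and let $Y=y$ equal $1$ on one half $P$ of the examples and $-1$ on the other half $N$. Take the $n^2/4$ standardized features

$$x_{ij}=(e_i-e_j)/\sqrt2,\qquad i\in P,\ j\in N.$$

Their pairwise correlations are $0$ or $1/2$. We show that for every $C$ and all small $D$, the global minimizer is unique and uses all of them.

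Put $\Psi(\beta)=y^TK(\beta)y$. Each partial derivative of $\Psi$ at $0$ equals $4$. For a direction $h$, let $a\in\mathbb R^n$ list its row and column sums. Then $2\Delta_{ij}=a_i+a_j$ within each half, and $2\Delta_{ij}=a_i+a_j+2h_{ij}$ across the halves. Using $y^T\mathbf 1=y^Ta=0$, the second derivative of $\Psi$ at $0$ is

$$y^T(\Delta\circ\Delta)y=-3\|a\|^2-2\|h\|^2.$$

For small $D$, the function $\Psi$ is therefore increasing and strictly concave on the feasible set. By symmetry, its unique maximizer $\beta^*$ has equal weights.

At $\beta^*$, the vector $y$ is an eigenvector of $K$ with a small positive eigenvalue. So $\beta^*$ is binding, and its $\alpha$ is a positive multiple of $y$. Inequality (3) now gives $V(\beta)>V(\beta^*)$ for every other feasible $\beta$.

## 5 Conclusion

Moving the feature weights inside a Gaussian kernel raises the saturation level of $L_1$ selection from $n-1$ to exactly $n-1+\lfloor n^2/4\rfloor$, for $n\ge11$. The additional term counts pairs of examples whose residuals have opposite signs. The regularization path can reach this level at a global optimum, and no point with more active features is a strict local optimum.

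We have not determined the exact maximum for $n\le10$, or the additive constant for $q\ge2$. The lower bounds are proved only for the Gaussian profile. All the results concern the worst case, and the typical size of the active set under random designs is not settled here.

## References

Browder, F. E. (1960). On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 4, 183–191.

Efron, B., Hastie, T., Johnstone, I., & Tibshirani, R. (2004). Least angle regression. *Ann. Stat.*, 32, 407–499.

Friedland, O. (2026). Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

Hager, W. W., Pardalos, P. M., Roussos, I. M., & Sahinoglou, H. D. (1991). Active constraints, indefinite quadratic test problems, and complexity. *J. Optim. Theory Appl.*, 68, 499–511.

Jacot, A., Golikov, E., Hongler, C., & Gabriel, F. (2022). Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. *NeurIPS 35*.

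Jordan, M. I., Liu, K., & Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.

Li, F., & Sminchisescu, C. (2010). The feature selection path in kernel methods. *AISTATS 2010*.

Micchelli, C. A., & Pontil, M. (2005). Learning the kernel function via regularization. *JMLR*, 6, 1099–1125.

Osborne, M., Presnell, B., & Turlach, B. (2000). On the LASSO and its dual. *J. Comput. Graph. Stat.*, 9, 319–337.

Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 2, 139–144.

Ruan, F., Liu, K., & Jordan, M. I. (2021). Taming nonconvexity in kernel feature selection: Favorable properties of the Laplace kernel. arXiv:2106.09387.

Ruan, F., Liu, K., & Jordan, M. I. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. Math.*, 39, 811–841.

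Shenouda, J., Parhi, R., Lee, K., & Nowak, R. D. (2023). Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. arXiv:2305.16534.

Tang, W.-T., Muthyala, M., & Paulson, J. A. (2026). Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780.

Turán, P. (1941). On an extremal problem in graph theory (in Hungarian). *Mat. Fiz. Lapok*, 48, 436–452.

Zou, H., & Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B*, 67, 301–320.
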